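# Bias of the posterior mean loglikelihood and its bootstrap correction in nonregular Bayesian models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the bias of the posterior mean of the loglikelihood for independent, identically distributed observations, without assuming correct specification, identifiability, a single mode or a nonsingular Hessian. For analytic models with a compact parameter set and finite moments, we show that the bias is asymptotically at most $\sqrt2$ times the mean of its bootstrap estimator, up to $o(n^{-1})$ and uniformly over all priors. The constant is best possible, no reverse inequality holds, and a damped bootstrap removes the discrepancy. In the same models, under conditions that admit both fixed priors and log priors of order $n$, we find the asymptotic bias whenever the variance condition of singular learning theory fails. The effective number of parameters then grows like $n^a$ for a rational $a\in(0,1/2]$, and on average the bootstrap recovers exactly the fraction $2^{-a}$ of it. For bounded loglikelihoods, the inequality holds with a larger constant at every sample size and in every dimension.

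*Some key words:* Bootstrap; Information criterion; Model misspecification; Multimodal posterior; Singular model.

## 1. INTRODUCTION

The Bayesian predictive information criterion, BPIC, of Ando (2007) evaluates a possibly misspecified model by correcting the bias of the posterior mean of the loglikelihood. Its derivation needs a consistent posterior mode, a nonsingular Hessian and a normal approximation to the posterior. Ando noted that mixture models and models with random effects violate these conditions, and suggested the bootstrap when no analytical correction is available. Two problems remain.

First, the size of the bias is not known in general. Watanabe (2009, 2010a) showed that it is $O(n^{-1})$ in singular analytic models, provided that the variance of the loglikelihood ratio is bounded by a multiple of its mean. Misspecification, or a prior that grows with the sample size, can destroy this bound. Watanabe (2010b) gave one example with rate $n^{-2/3}$ and left the general law open. Nagayasu & Watanabe (2020) found a term of order $n^{1/2}$ in the log marginal likelihood when the best density is not unique, and again posed the problem of removing the assumption altogether.

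Secondly, the bootstrap correction of Efron (1983) is justified by expansions that need the same regularity as the analytical correction (Konishi & Kitagawa, 1996; Shibata, 1997). Finite-sample results exist for histograms (Arlot, 2009) and for penalties that take a supremum over the whole model (Fromont, 2007). They do not cover the bias of a general posterior distribution.

This paper treats both problems. Theorem 1 identifies what the bootstrap estimates in an analytic model, for every prior, and bounds its shortfall sharply. Theorem 2 gives the missing asymptotic law. Theorem 3 bounds the bias by its bootstrap estimator for bounded loglikelihoods with any number of parameters.

## 2. THE BIAS AND ITS BOOTSTRAP ESTIMATOR

### 2·1. *Preliminaries*

Let $y_1,\ldots,y_n$ and a future observation $z$ be independent with distribution $G$. The model $\{f(z|\theta):\theta\in\Theta\}$ need not contain $G$. The prior $\pi$ is a probability measure that may depend on $n$, but not on the data. Put

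$$\eta=E_zE_{\theta|y}\{\log f(z|\theta)\},\qquad \hat\eta=\frac1n\sum_{\alpha=1}^nE_{\theta|y}\{\log f(y_\alpha|\theta)\},\qquad b_n=E(\hat\eta-\eta).$$

The quantity $nb_n$ is the effective number of parameters, and an information criterion adds twice an estimate of it to $-2n\hat\eta$. The predictive density is $q(z|y)=E_{\theta|y}\{f(z|\theta)\}$.

Let $W_\alpha$ be the number of times that $y_\alpha$ occurs in a bootstrap sample of size $n$. For $0<\tau\le1$ define

$$\pi^*_\tau(d\theta)\propto\prod_{\alpha=1}^n f(y_\alpha|\theta)^{1+\tau(W_\alpha-1)}\pi(d\theta),\qquad 
\hat b_\tau=\frac1{n\tau}E_W\Big\{\sum_{\alpha=1}^n(W_\alpha-1)\int\log f(y_\alpha|\theta)\,\pi^*_\tau(d\theta)\Big\}.$$

Then $\hat b=\hat b_1$ is the estimator of Ando (2007, §7·4), with its sign chosen to agree with $b_n$. We call $\hat b_\tau$ the damped bootstrap. It is a nonparametric analogue of the little bootstrap of Breiman (1992).

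### 2·2. *Theoretical framework and main results*

*Condition* 1. The set $\Theta\subset R^p$ is compact and subanalytic, for example defined by finitely many analytic inequalities. The function $\log f(z|\theta)$ has an extension, measurable in $z$ and holomorphic in $\theta$, to a fixed complex neighbourhood of $\Theta$. There it is bounded in modulus by a function $M(z)$ with finite moments of all orders under $G$.

Let $d(\theta,\theta')$ be the standard deviation of $\log\{f(z|\theta)/f(z|\theta')\}$ under $G$. Fix $\theta_0\in\Theta$, and let $\xi$ be the continuous centred Gaussian process with $\xi(\theta_0)=0$ and $E\{\xi(\theta)-\xi(\theta')\}^2=d(\theta,\theta')^2$. Define

$$\pi_\sigma(d\theta)\propto\exp\{nE_z\log f(z|\theta)+\sigma n^{1/2}\xi(\theta)\}\pi(d\theta),\qquad 
B_n(\sigma)=\frac n2E\iint d(\theta,\theta')^2\,\pi_\sigma(d\theta)\pi_\sigma(d\theta').$$

Thus $\pi_\sigma$ is the posterior with its sampling noise made Gaussian and multiplied by $\sigma$. It need not resemble a normal distribution.

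**THEOREM 1.** *Assume Condition* 1. *There are constants $C$ and $n_0$, depending only on the model and $G$, such that for all $n\ge n_0$, all priors and all $0<\tau\le1$,*

$$|nb_n-B_n(1)|\le Cn^{-1/16}\{1+B_n(1)\},\tag{1}$$

$$|nE(\hat b_\tau)-B_n(\sigma_\tau)|\le C\tau^{-1}n^{-1/16}\{1+B_n(\sigma_\tau)\},\qquad\sigma_\tau=(1+\tau^2)^{1/2}.\tag{2}$$

*Moreover, uniformly over all priors,*

$$b_n\le\{\sqrt2+o(1)\}E(\hat b)+o(n^{-1}),\tag{3}$$

*and, if $\tau=n^{-r}$ with $0<r<1/16$,*

$$E(\hat b_\tau)=\{1+o(1)\}b_n+o(n^{-1}).\tag{4}$$

The ordinary bootstrap therefore evaluates the model at twice the true noise variance. This effect is familiar for the parametric bootstrap with exactly normal data (Oliveira et al., 2021). It is harmless in regular models, where the limit of $B_n(\sigma)$ does not depend on $\sigma$. Theorem 1 needs more than a central limit theorem, because its errors are relative to $1+B_n$, which can lie anywhere between $1$ and order $n^{1/2}$ as the prior varies.

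To obtain the size of the bias, we restrict the prior.

*Condition* 2. The prior is $\pi(d\theta)\propto\exp\{-n\rho(\theta)\}\pi_0(d\theta)$, where $\rho$ is continuous and subanalytic on $\Theta$. For some $c,D>0$, the fixed probability measure $\pi_0$ gives mass at least $cr^D$ to every ball of radius $r\le1$ centred in $\Theta$.

The choice $\rho=0$ gives a fixed prior. Other choices give log priors of order $n$, as allowed by Ando (2007). Let

$$K(\theta)=\rho(\theta)-E_z\log f(z|\theta)-\min_{\theta'}\{\rho(\theta')-E_z\log f(z|\theta')\},$$

and take $\theta_0$ to be a zero of $K$. With the convention $0^0=1$, define

$$\kappa=\sup\{t\in[0,1/2]:\ d(\theta,\theta_0)\le CK(\theta)^t\text{ on }\Theta\text{ for some }C\}.$$

The variance condition of singular learning theory is $\kappa=1/2$. Put

$$S=\max_{K(\theta)=0}\xi(\theta)\quad(\kappa=0),\qquad S=\max\Big\{0,\ \limsup_{K(\theta)\downarrow0}\frac{\xi(\theta)}{K(\theta)^\kappa}\Big\}\quad(0<\kappa<1/2).$$

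**THEOREM 2.** *Assume Conditions* 1 *and* 2. *Then $\kappa$ is rational, and $\kappa=0$ if and only if $d(\theta,\theta_0)>0$ for some zero $\theta$ of $K$. If $\kappa=1/2$, then $nb_n$ and $nE(\hat b)$ are $O(\log n)$. If $\kappa<1/2$, put*

$$a=\frac{1-2\kappa}{2-2\kappa},\qquad\beta=\kappa^{\kappa/(1-\kappa)}E\{S^{1/(1-\kappa)}\},\qquad\eta_0=E_z\log f(z|\theta_0).$$

*Then $0<\beta<\infty$ and the following statements hold.*

(i) *We have $nb_n\sim\beta n^a$ and $E(\hat b)/b_n\to2^{-a}$.*

(ii) *If $\rho=0$, then*

$$E(\eta)=\eta_0-\{\kappa+o(1)\}b_n,\qquad E\log\int\prod_\alpha f(y_\alpha|\theta)\,\pi(d\theta)=n\eta_0+\{1-\kappa+o(1)\}nb_n.$$

(iii) *If $\rho=0$ and $\kappa>0$, then $E\{\log q(z|y)\}=\eta_0+\{1/2-\kappa+o(1)\}b_n$.*

The inequality defining $\kappa$ is the margin or Bernstein condition of learning theory, where the rate $n^{a-1}$ is known as an upper bound, up to logarithms (Tsybakov, 2004; Grünwald & Mehta, 2020). Theorem 2 shows that this rate is attained in every problem satisfying its conditions with $\kappa<1/2$, and gives the constant. By (iii), the predictive density eventually outperforms the best member of the model on average. Grünwald & van Ommen (2017) studied this phenomenon, under the name hypercompression, in a regression example.

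The proofs are in Appendices 1–3.

## 3. A SIMPLE EXAMPLE

Let $G$ be $N(0,1)$ and let the model be $N(\theta,1)$ with $|\theta|\le1$. Then $d(\theta,\theta')=|\theta-\theta'|$ and $\xi(\theta)=(\theta-\theta_0)N$, where $N$ is standard normal with density $\phi$.

First let the prior have two atoms, with $\pi(\{-1\})/\pi(\{1\})=\exp(2cn^{1/2})$. Then

$$B_n(\sigma)=nE\,\mathrm{sech}^2\{n^{1/2}(\sigma N-c)\}\sim2n^{1/2}\sigma^{-1}\phi(c/\sigma).$$

By Theorem 1, $E(\hat b)/b_n\to2^{-1/2}\exp(c^2/4)$, which takes every value in $[2^{-1/2},\infty)$. Hence the constant in (3) cannot be reduced, and no reverse inequality holds with any constant.

Next let $\pi_0$ be uniform and $\rho(\theta)=(|\theta|-1)^2/2$, representing two conflicting sources of strong prior information. Then $K(\theta)=(|\theta|-1/2)^2$ and $\kappa=0$, so that

$$nb_n\sim\{n/(2\pi)\}^{1/2},\qquad nE(\hat b)\sim\{n/(4\pi)\}^{1/2}.$$

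With probability tending to one, a single mode with variance $1/(2n)$ dominates the posterior. The analytical BPIC estimate of $nb_n$ therefore tends to $1/2$ in probability. It misses the order of the bias, whereas the bootstrap misses only the factor $\sqrt2$.

## 4. A MISSPECIFIED EXAMPLE

Let $G$ be the standard bivariate normal distribution, and fix integers $1\le r<s$. Fit a normal model with identity covariance matrix and mean

$$\big(\theta^r,\ (1-\theta^{2r}+\theta^{2s})^{1/2}\big),\qquad|\theta|\le1/2,$$

under a uniform prior. Then $K(\theta)=\theta^{2s}/2$ and $d(\theta,0)\sim|\theta|^r$. Thus $\kappa=r/(2s)$ and $a=(s-r)/(2s-r)$, so every rational exponent in $(0,1/2)$ occurs.

The case $r=1$, $s=2$ is the example of Watanabe (2010b). Theorem 2 reproduces his rate and the ratios between his four losses. It also shows that the bootstrap recovers the fraction $2^{-1/3}$ of the bias.

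## 5. HIERARCHICAL MODELS

When $\theta$ includes random effects, its dimension may exceed $n$ and consistent estimation may be impossible. The next result needs neither smoothness nor any restriction on the parameter space.

**THEOREM 3.** *Let $\Theta$ be any measurable space, let $\pi$ be any prior and let $n\ge2$. Suppose that $\log f(z|\theta)$ is jointly measurable and takes values in an interval of length $L$. Then*

$$b_n\le128(1+L)E(\hat b).$$

*For each $0<\delta<1$, with probability at least $1-\delta$,*

$$\eta\ge\hat\eta-128(1+L)\Big[\hat b+2L\Big\{\frac{\log(1/\delta)}n\Big\}^{1/2}\Big].$$

The proof is in Appendix 4. The theorem covers, for example, binary responses whose modelled probabilities stay away from 0 and 1, with covariates and group labels regarded as part of $z$. The random effects need not be integrated out. For fixed $L$ and large $n$, a sufficiently small bootstrap estimate thus certifies that the posterior actually obtained has not overfitted.

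## 6. SOME OBSERVATIONS

*Remark* 1. *The case $\kappa=1/2$.* The proof of (1) does not use the normalization of $f$, so it applies to $f^2$. Let $b_m^{(2)}$ be the bias of the posterior mean of $\log f$ when each of $m$ observations is counted twice in the posterior. For even $n$, (1) and (2) give

$$nE(\hat b)=\{1+o(1)\}(n/2)b^{(2)}_{n/2}+o(1),$$

since both sides approximate $B_n(\sqrt2)$. Under the conditions of Watanabe (2010a), $nb_n\to2\nu(1)$, where $\nu(t)$ is the singular fluctuation at inverse temperature $t$. The bootstrap instead estimates $2\nu(2)$.

*Remark* 2. *Posterior variance.* The penalty $\sum_\alpha\mathrm{var}_{\theta|y}\{\log f(y_\alpha|\theta)\}$ of Watanabe (2010a) cannot replace $n\hat b_\tau$ in (4). Take fair Bernoulli data and a uniform prior on the two log odds $\pm\lambda$. Then $nb_n\sim\lambda\{n/(2\pi)\}^{1/2}$. For even $n$, exactly balanced samples alone contribute $\{1+o(1)\}(\lambda^2/4)(2n/\pi)^{1/2}$ to the expected penalty. This is $\lambda/2$ times the correct value, and $\lambda$ is arbitrary.

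*Remark* 3. *Limitations.* Theorems 1 and 2 concern a fixed model and a fixed $G$, and describe the mean of the bootstrap estimator. Normal mixtures on a compact subanalytic parameter set with positive variances satisfy Condition 1 when $G$ has bounded support, but need not do so otherwise. Part (iii) of Theorem 2 is not claimed for $\kappa=0$. The exponent $1/16$ and the constant 128 have not been optimized and are not intended as numerical guidance.

## APPENDIX 1

### *Three preliminary lemmas*

In Appendices 1–3, $c$ and $C$ denote positive constants that may change between lines, and $n$ is large. In Appendices 1 and 2 the constants do not depend on the prior. Put $\Delta(z,\theta)=\log f(z|\theta)-E_z\log f(z|\theta)$, and replace $M$ by $1+M+E(M)$.

We use two forms of Hironaka's theorem (Bierstone & Milman, 1988, Theorem 0·1 and Corollary 4·9). A compact subanalytic set is the image of a compact analytic manifold under an analytic map. An analytic function on a connected manifold, if not identically zero, becomes locally a monomial times a nonvanishing function after composition with a proper surjective analytic map. The division argument in the first lemma follows Watanabe (2009), but is applied to the variance instead of the mean.

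**LEMMA A1.** *Let $H(z,w)$ have mean zero and satisfy the requirements of Condition* 1 *on a compact subanalytic set $\mathcal W$. Let $Q\ge0$ be analytic on $\mathcal W$. Then $\mathcal W$ is the union of the images of finitely many cubes $[-1,1]^m$ under analytic maps $\varphi$, each with the following properties.*

(i) *Either $Q\circ\varphi\equiv0$, or $Q\{\varphi(u)\}=u^{l}Q_0(u)$ with even exponents $l$ and continuous $Q_0>0$.*

(ii) *Either $H\{z,\varphi(u)\}\equiv0$ almost surely, or it equals $u^sA(z,u)$, where*

$$A(z,u)=\sum_jA_j(z)u^j,\qquad E(A_j)=0,\qquad|A_j|\le CM4^{-|j|},\qquad\inf_uE\{A(z,u)^2\}>0.$$

*Proof.* Pull back to a compact manifold. On each component, resolve the product of those of $Q$ and $E(H^2)$ that are not identically zero. Each factor is then locally a monomial times a nonvanishing function. The exponents are even because the factors are nonnegative. Write $u^{2s}$ for the monomial of $E(H^2)$.

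For every $\psi\in L^2(G)$, the analytic function $E(H\psi)$ is $O(|u^s|)$, and so is divisible by $u^s$. Hence the Taylor coefficients of $H$ at monomials not divisible by $u^s$ vanish almost surely. After shrinking and rescaling the charts, Cauchy's estimates give the bound on $A_j$. Finitely many charts suffice by compactness. □

The next lemma writes every analytic model as a curved exponential family whose parameter distances are controlled by $d$. Norms and inner products are those of $\ell^2$.

**LEMMA A2.** *There are a centred random element $Y(z)\in\ell^2$, with $|Y_i|\le CM\exp(-ci^c)$, and a Lipschitz map $\theta\mapsto v_\theta\in\ell^2$, such that*

$$\Delta(z,\theta)-\Delta(z,\theta_0)=\langle v_\theta,Y(z)\rangle,\qquad\|v_\theta-v_{\theta'}\|\le Cd(\theta,\theta').\tag{A1}$$

*Proof.* Apply Lemma A1 on $\Theta^2$ to $H=\Delta(z,\theta)-\Delta(z,\theta')$ and $Q=1$. Let $Y$ list the variables $2^{|j|}A_j$ from all cubes, in order of increasing $|j|$. The number of terms of degree at most $m$ is polynomial in $m$, which gives the stated decay.

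If $(\theta,\theta')=\varphi(u)$, then $H=\langle w,Y\rangle$, where $w$ has entries $u^s(u/2)^j$ in the positions belonging to that cube and zeros elsewhere; take $w=0$ if $H$ vanishes on the cube. Thus $\|w\|\le C|u^s|\le Cd(\theta,\theta')$.

Let $\Sigma$ be the covariance operator of $Y$, and $P$ the orthogonal projection onto $(\ker\Sigma)^\perp$. Then $Pw$ is the unique vector in this subspace that represents $H$. Define $v_\theta$ as this vector for the pair $(\theta,\theta_0)$. Uniqueness gives $v_\theta-v_{\theta'}=Pw$ for every pair, proving the inequality. Cauchy's estimates give $d(\theta,\theta')\le C|\theta-\theta'|$. By continuity, the identity in (A1) holds almost surely for all $\theta$ at once. □

We may now take $\xi(\theta)=\langle v_\theta,\zeta\rangle$ with $\zeta\sim N(0,\Sigma)$. Put

$$Z=n^{-1/2}\sum_\alpha Y(y_\alpha),\qquad Z^*=n^{-1/2}\sum_\alpha(W_\alpha-1)Y(y_\alpha).$$

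Both are centred and have bounded second moments. Let $k=\lceil(\log n)^{C_0}\rceil$, with $C_0\ge2$ so large that the coordinates of $Y$ after the $k$th have total norm at most $n^{-5}M$.

**LEMMA A3.** *The pair $(Z,Z^*)$ can be coupled with independent $N(0,\Sigma)$ elements $\zeta$ and $\zeta^*$ so that $\|Z-\zeta\|+\|Z^*-\zeta^*\|\le n^{-1/5}$, except with probability $O(n^{-4})$.*

*Proof.* We use the theorem of Zaitsev (1987) in its coupling form. A sum of independent centred vectors in $R^k$, each of norm at most $\lambda$, can be coupled with a centred normal vector of the same covariance so that their distance exceeds a given $\delta$ with probability at most $Ck^{5/2}\exp\{-\delta/(Ck^{5/2}\lambda)\}$, where $C$ is absolute.

All exceptional events below have probability $O(n^{-4})$. By Markov's inequality, coordinates after the $k$th contribute at most $n^{-1}$ to any of the four elements. We therefore work with the first $k$ coordinates, whose covariance is $\Sigma_k$.

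Set $Y$ to zero where $M>n^{1/100}$. This changes its mean and covariance by less than any power of $n$, and changes no observation outside an exceptional event. Apply the coupling to the recentred sum, with $\lambda=Cn^{-49/100}$ and $\delta=n^{-1/4}$. Conditionally on the data, apply it also to $Z^*$, which is a sum of $n$ independent centred vectors whose total covariance is the empirical covariance $\hat\Sigma$.

Write the two normal vectors as $T^{1/2}N$ and $\hat\Sigma^{1/2}N^*$, where $T$ is the truncated covariance and $N,N^*$ are standard normal. Make the two constructions conditionally independent given the data. Since $N^*$ is standard normal given the data, it is independent of $N$.

Outside an exceptional event, Hoeffding's inequality gives $\|\hat\Sigma-\Sigma_k\|\le n^{-9/20}$, and $\|N\|,\|N^*\|\le2k^{1/2}$. Since $\|T_1^{1/2}-T_2^{1/2}\|\le\|T_1-T_2\|^{1/2}$ in operator norm, replacing both covariances by $\Sigma_k$ adds an error $o(n^{-1/5})$. □

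## APPENDIX 2

### *Proof of Theorem* 1

For $x\in\ell^2$, define

$$F(x)=\log\int\exp\{nE_z\log f(z|\theta)+n^{1/2}\langle v_\theta,x\rangle\}\pi(d\theta).$$

Let $P_x$ be the corresponding normalized measure, and put $V(x)=(n/2)\iint d^2\,dP_xdP_x$. The posterior is $P_Z$, and $\pi^*_\tau=P_{Z+\tau Z^*}$ because $\sum(W_\alpha-1)=0$. Terms not involving $\theta$ have mean zero, so

$$nb_n=\frac{d}{du}EF(uZ)\Big|_{u=1},\qquad\tau nE(\hat b_\tau)=\frac d{du}EF(Z+uZ^*)\Big|_{u=\tau}.\tag{A2}$$

The function $F$ is convex with $\|\nabla F\|\le Cn^{1/2}$. Also $0\le V\le Cn$ and $\|\nabla V\|\le Cn^{3/2}$. Put $\Phi(\sigma)=EF(\sigma\zeta)$. Gaussian integration by parts gives

$$\Phi'(\sigma)=\sigma EV(\sigma\zeta)=\sigma B_n(\sigma).\tag{A3}$$

**LEMMA A4.** *If $\sigma,\sigma'\in[1/2,2]$ and $k|\sigma-\sigma'|\le1$, then*

$$|B_n(\sigma')-B_n(\sigma)|\le Ck|\sigma-\sigma'|B_n(\sigma)+C/n.$$

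*Proof.* Deleting the coordinates of $\zeta$ after the $k$th changes $B_n$ by $O(n^{-1})$. What remains is the expectation under $N(0,\sigma^2I_k)$ of a function that does not depend on $\sigma$ and has values in $[0,Cn]$. The complement of the ball of radius $4k^{1/2}$ has probability at most $e^{-ck}$ for either variance. Inside the ball, the log ratio of the two normal densities is $O(k|\sigma-\sigma'|)$. □

The next lemma is the main step. It converts a small coupling error into a small relative error.

**LEMMA A5.** *Let $3/4\le\sigma\le3/2$. Suppose that $X$ is centred, $E\|X\|^2\le C$, and $\|X-\sigma\zeta\|\le\epsilon=2n^{-1/5}$ except with probability $O(n^{-4})$. Then*

$$|EF(X)-\Phi(\sigma)|\le Cn^{-2/15}\{1+B_n(\sigma)\}.$$

*Proof.* Put $x=\sigma\zeta$, $e=X-x$ and $R=F(x+e)-F(x)-\langle\nabla F(x),e\rangle$. Since $E(e)=0$,

$$EF(X)-\Phi(\sigma)=E\langle\nabla F(x)-E\nabla F(x),e\rangle+E(R).$$

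By the Cauchy–Schwarz inequality, the event $\|e\|>\epsilon$ contributes $O(n^{-3/2})$.

For the linear term we use the rotation argument of Pisier (1986). Let $x'$ be an independent copy of $x$, and differentiate $\nabla F(x\cos t+x'\sin t)$ over $0\le t\le\pi/2$. This gives

$$E\|\nabla F(x)-E\nabla F(x)\|\le\frac\pi2E\|\nabla^2F(x)x'\|\le\frac{\pi n}4E\iint\|v_\theta-v_{\theta'}\|\,|\langle v_\theta-v_{\theta'},x'\rangle|\,dP_xdP_x.$$

Integrating over $x'$ and using (A1) bounds this by $CB_n(\sigma)$. The linear term on $\|e\|\le\epsilon$ is therefore at most $C\epsilon B_n(\sigma)$ in absolute value.

For the remainder, put $\Lambda(t)=\log\iint\exp(tn^{1/2}d)\,dP_xdP_x$ and $s=n^{-1/15}$. The function $\Lambda$ is convex with $\Lambda(0)=0$. When $\|e\|\le\epsilon$, Jensen's inequality and (A1) give

$$0\le R\le\log\iint\exp\{n^{1/2}\langle v_\theta-v_{\theta'},e\rangle\}\,dP_xdP_x\le\Lambda(C\epsilon)\le(2C\epsilon/s)\Lambda(s/2).\tag{A4}$$

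Let $\zeta'$ be an independent copy of $\zeta$. By symmetry in $\theta$ and $\theta'$,

$$J=F(x+s\zeta')+F(x-s\zeta')-2F(x)=\log\iint\cosh\{sn^{1/2}\langle v_\theta-v_{\theta'},\zeta'\rangle\}\,dP_xdP_x\ge0.$$

Fix $x$, and consider the probability measure on pairs proportional to $\exp(sn^{1/2}d/2)\,dP_xdP_x$. Let $U$ be the mass of the pairs satisfying $|\langle v_\theta-v_{\theta'},\zeta'\rangle|\ge d/2$. Each pair does so with probability greater than $1/2$. Hence $U\ge1/4$ with probability at least $1/3$, and on that event $J\ge\Lambda(s/2)-\log8$. Thus $\Lambda(s/2)\le3E(J|x)+\log8$. By (A3) and Lemma A4,

$$E\Lambda(s/2)\le6[\Phi\{(\sigma^2+s^2)^{1/2}\}-\Phi(\sigma)]+\log8\le C\{1+B_n(\sigma)\}.$$

Since $\epsilon/s=2n^{-2/15}$, (A4) completes the proof. □

*Proof of Theorem* 1. Suppose that differentiable convex functions $\Psi$ and $\Psi_0$ differ by at most $\delta$ at $u$ and $u\pm t$. Comparison of difference quotients gives

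$$\Psi_0'(u-t)-2\delta/t\le\Psi'(u)\le\Psi_0'(u+t)+2\delta/t.\tag{A5}$$

Take $t=n^{-1/15}$. First let $\Psi(u)=EF(uZ)$ and $\Psi_0=\Phi$, at $u=1$. Lemmas A3–A5 allow $\delta=Cn^{-2/15}\{1+B_n(1)\}$. Since $kt=o(n^{-1/16})$, equations (A2), (A3), (A5) and Lemma A4 give (1).

Next let $\Psi(u)=EF(Z+uZ^*)$ and $\Psi_0(u)=EF(\zeta+u\zeta^*)=\Phi(\sigma_u)$, at $u=\tau$. Here $\Psi_0'(u)=uB_n(\sigma_u)$. The same argument, followed by division by $\tau$, gives (2).

Since $\Phi$ is convex, (A3) implies $B_n(1)\le\sqrt2B_n(\sqrt2)$. Together with (1) and (2), this proves (3). If $\tau=n^{-r}$ with $0<r<1/16$, then $k(\sigma_\tau-1)\to0$ and $\tau^{-1}n^{-1/16}\to0$. Lemma A4 then gives (4). □

## APPENDIX 3

### *Proof of Theorem* 2

*Step* 1. *The exponent.* The graph of $K$ is compact and subanalytic, and $K$ is a coordinate function on it. Apply Lemma A1 there, with $Q=K$ and $H=\Delta(z,\theta)-\Delta(z,\theta_0)$. Include the new variables $2^{|j|}A_j$ in $Y$; the proofs of Lemmas A2 and A3 are unaffected. On each cube where $H\not\equiv0$, we then have $v_\theta=u^sw(u)$, where $w$ is continuous and $\langle w(u),\Sigma w(u)\rangle>0$.

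If $d(\theta,\theta_0)>0$ at a zero of $K$, then $\kappa=0$. Otherwise $H\equiv0$ on every cube where $K\equiv0$. On a cube where neither vanishes identically, $K$ is comparable to $u^l$ and $d$ to $|u^s|$, and $l_i>0$ implies $s_i>0$. Thus $\kappa$ is the minimum of $1/2$ and the finitely many ratios $s_i/l_i$ with $l_i>0$. It is positive and rational, and the supremum defining it is attained.

Suppose that $0<\kappa<1/2$. On every cube with $K\not\equiv0$, the vector $h=v_\theta/K^\kappa$ extends continuously to each closed orthant. Choose a cube and an index with $s_i=\kappa l_i>0$. At a point where only $u_i$ vanishes, $K=0$ and $\langle h,\Sigma h\rangle>0$. Hence $S>0$ with positive probability. This is also true when $\kappa=0$. In both cases $S\le C\|\zeta\|$, so $0<\beta<\infty$.

*Step* 2. *The limit of the log normalizing constant.* For $1/2\le t\le2$, put

$$F_n(x,t)=\log\int\exp\{n^{1/2}\langle v_\theta,x\rangle-tnK(\theta)\}\pi_0(d\theta),$$

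and let $n^aM_n(x,t)$ be the maximum of the exponent, with $a=0$ when $\kappa=1/2$. Identity (A2) holds with $F_n(\cdot,1)$ in place of $F$.

A continuous subanalytic function on a compact set is Hölder continuous, by Łojasiewicz's inequality (Bierstone & Milman, 1988, §6). Restricting the integral to a ball of radius $n^{-C}$ about a maximizer and using Condition 2, we obtain

$$0\le n^aM_n(x,t)-F_n(x,t)\le C(\log n+\|x\|).\tag{A6}$$

Put $\omega=1/(1-\kappa)$ and $r=n^{1-a}K(\theta)$, and let $h=v_\theta$ when $\kappa=0$. The exponent divided by $n^a$ is $r^\kappa\langle h,x\rangle-tr$. Since $h$ is bounded and $v_{\theta_0}=0$,

$$0\le M_n(x,t)\le C\|x\|^\omega.\tag{A7}$$

If $\kappa=1/2$, convexity bounds the derivatives in (A2) at $u=1$ by the increments from $u=1$ to $u=2$. These are $O(\log n)$ by (A6) and (A7). The derivatives are nonnegative because they vanish at $u=0$. This proves the assertion for $\kappa=1/2$.

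Now let $\kappa<1/2$, and define $S(x)$ as $S$ with $\langle v_\theta,x\rangle$ in place of $\xi(\theta)$. We claim that

$$M_n(x,t)\to\sup_{r\ge0}\{r^\kappa S(x)-tr\}=(1-\kappa)(\kappa/t)^{\kappa\omega}S(x)^\omega.\tag{A8}$$

At a maximizer $r$ is bounded, so $K\to0$. This gives the upper bound. For $\kappa=0$, the zeros of $K$ give the lower bound.

For $\kappa>0$, the lower bound is trivial if $S(x)=0$. Otherwise, by compactness, $S(x)=\langle h(u_0),x\rangle$ at a zero $u_0$ of $K$ in one of the closed orthants. On a segment from $u_0$ into the open orthant, $K$ is continuous and is positive except at $u_0$. For each fixed $r>0$ it therefore takes the value $rn^{a-1}$ at points tending to $u_0$. This proves (A8).

*Step* 3. *Parts* (i) *and* (ii). By convexity and (A7), the functions $M_n(\cdot,t)$ are uniformly Lipschitz on bounded sets. Since $\omega<2$, (A7) also gives uniform integrability at $uZ$ and $Z+uZ^*$. The function $S(x)$ is positively homogeneous. Thus Lemma A3, (A6) and (A8) give, for $u>0$,

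$$n^{-a}EF_n(uZ,t)\to(1-\kappa)\beta u^\omega t^{-\kappa\omega},\qquad n^{-a}EF_n(Z+uZ^*,1)\to(1-\kappa)\beta(1+u^2)^{\omega/2}.$$

The left-hand sides are convex in $u$ and in $t$, and the limits are differentiable. The derivatives therefore converge. By (A2),

$$n^{1-a}b_n\to\beta,\qquad n^{1-a}E(\hat b)\to2^{\omega/2-1}\beta=2^{-a}\beta,$$

which is (i). Differentiation in $t$ gives $n^{1-a}EE_{\theta|y}(K)\to\kappa\beta$. When $\rho=0$, we have $\eta=\eta_0-E_{\theta|y}(K)$, and the log marginal likelihood is $\sum\log f(y_\alpha|\theta_0)+F_n(Z,1)$. This proves (ii).

*Step* 4. *Part* (iii). Put

$$D=\log\{f(z|\theta)/f(z|\theta_0)\}=\langle v_\theta,Y(z)\rangle-K(\theta),\qquad\psi(t)=E\log E_{\theta|y}(e^{tD}).$$

We need $\psi(1)$. By (ii), $\psi'(0)=-\{\kappa+o(1)\}b_n$. At $t=1$, the tilted posterior is the posterior based on $n+1$ observations. Exchangeability, (i) and (ii) give $\psi'(1)=\{1-\kappa+o(1)\}b_n$. Since $\psi(0)=0$, the trapezoidal rule gives

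$$\big|\psi(1)-\{\psi'(0)+\psi'(1)\}/2\big|\le\frac18\int_0^1|\psi'''(t)|\,dt.\tag{A9}$$

The norms of $Z$ and $Y(z)$ have bounded moments of all orders. Hence both are at most $n^{\kappa/8}$, except with probability $O(n^{-4})$. Work on this event, and let $\tilde P_t$ be the posterior tilted by $e^{tD}$, for $0\le t\le1$.

Where $K>n^{-1/4}$, the exponent of $\tilde P_t$ relative to $\pi_0$ is at most $Cn^{1/2+\kappa/8}-n^{3/4}$. By (A6), this region has mass at most $\exp(-n^{1/2})$. Elsewhere, $|D|\le K+CK^\kappa\|Y\|\le\delta_n=Cn^{-\kappa/8}$.

For any data, the absolute third cumulant of $D$ under $\tilde P_t$ is at most

$$\iint|D-D'|^3\,d\tilde P_td\tilde P_t\le4\delta_n\mathrm{var}_{\tilde P_t}(D)+CM(z)^3\tilde P_t(|D|>\delta_n).$$

Taking expectations gives $|\psi'''|\le4\delta_n\psi''+O(n^{-2})$. Since $\int_0^1\psi''=O(b_n)$, the right-hand side of (A9) is $o(b_n)$. Therefore $\psi(1)=\{1/2-\kappa+o(1)\}b_n$. □

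## APPENDIX 4

### *Proof of Theorem* 3

After subtracting a constant, assume that $0\le\log f\le L$. Write $\ell_\alpha=\log f(y_\alpha|\cdot)$ and $\bar\ell=E(\ell_1)$. The functional $\mathcal F(h)=\log\int e^h\,d\pi$ is convex. The following lemma shows that duplicating an observation has at least the effect of slightly magnifying the sampling noise.

**LEMMA A6.** *Let $c=1/\{32(1+L)\}$. For every fixed bounded $h$,*

$$E\mathcal F\{h+\ell_1+\ell_2+c(\ell_1+\ell_2-2\bar\ell)\}\le E\mathcal F(h+2\ell_1).$$

*Proof.* Let $\mathcal F_{ij}=\mathcal F(h+\ell_i+\ell_j)$, with corresponding normalized measure $P_{ij}$, where $y_3$ is a further independent observation. Let $\mathcal H^2(P,Q)=\int\{(dP)^{1/2}-(dQ)^{1/2}\}^2$ and $\Gamma=E\mathcal H^2(P_{12},P_{11})$. By symmetry, $E\int(\ell_1-\ell_2)\,dP_{12}=0$, so

$$E(\mathcal F_{11}-\mathcal F_{12})=E\int\log(dP_{12}/dP_{11})\,dP_{12}\ge\Gamma.\tag{A10}$$

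Put $t=2c$. By convexity and symmetry, the left-hand side of the lemma does not decrease if $c(\ell_1+\ell_2-2\bar\ell)$ is replaced by $t(\ell_2-\bar\ell)$. By Jensen's inequality, it does not decrease if $\bar\ell$ is then replaced by $\ell_3$. Let

$$r=\log(dP_{12}/dP_{13})=\ell_2-\ell_3-\mathcal F_{12}+\mathcal F_{13},$$

so that $|r|\le2L$. Since $E\mathcal F_{12}=E\mathcal F_{13}$, the left-hand side is at most $E\mathcal F_{12}+E\log\int e^{tr}\,dP_{12}$.

Put $x=1-e^{-r/2}$. For $r\ge0$ we have $x\ge r/(2+r)$. For $r<0$ we have $|x|\ge|r|/2$ and $r/2-x\le x^2/2$. In both cases,

$$r^2\le4(1+L)^2x^2,\qquad e^{-r}-1+r=x^2+2(r/2-x)\le(3+2L)x^2.$$

Using $|tr|\le1$ and $\int e^{-r}\,dP_{12}=1$, we obtain

$$\log\int e^{tr}\,dP_{12}\le\int\{t^2r^2+t(e^{-r}-1+r)\}\,dP_{12}\le\frac14\int x^2\,dP_{12}=\frac14\mathcal H^2(P_{12},P_{13}).$$

The triangle inequality through $P_{11}$ gives $E\mathcal H^2(P_{12},P_{13})\le4\Gamma$. Now apply (A10). □

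*Proof of Theorem* 3. Put $T=\sum\ell_\alpha$. Fix $W$, let $N_0\le n-1$ be its number of zero entries, and put $j=\lceil N_0/2\rceil\le n/2$. Among nonnegative integer vectors with sum $n$ and at least $j$ zeros, the least in the majorization order has $j$ twos, $j$ zeros and ones elsewhere. The function $w\mapsto E_y\mathcal F(\sum w_\alpha\ell_\alpha)$ is convex and symmetric, and hence monotone in this order. Applying Lemma A6 to $j$ disjoint pairs in turn, conditionally on the other observations, gives

$$E_y\mathcal F\Big(\sum W_\alpha\ell_\alpha\Big)\ge E_y\mathcal F\Big\{T+c\sum_{\alpha\le2j}(\ell_\alpha-\bar\ell)\Big\}\ge E_y\mathcal F\{T+(2jc/n)(T-n\bar\ell)\}.$$

The second inequality follows by averaging over permutations of the observations.

Let $c'=2cE(j)/n$. Since $E(N_0)=n(1-1/n)^n\ge n/4$, we have $c/4\le c'\le c$. Jensen's inequality over $W$ shows that

$$\Xi=E_W\mathcal F\Big(\sum W_\alpha\ell_\alpha\Big)-\mathcal F\{T+c'(T-n\bar\ell)\}$$

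has nonnegative mean. For every sample, convexity gives

$$n\hat b\ge E_W\mathcal F\Big(\sum W_\alpha\ell_\alpha\Big)-\mathcal F(T)\ge0,\qquad\mathcal F\{T+c'(T-n\bar\ell)\}-\mathcal F(T)\ge c'n(\hat\eta-\eta).$$

Therefore $c'n(\hat\eta-\eta)\le n\hat b-\Xi$. Taking expectations proves the first assertion, because $1/c'\le128(1+L)$.

Changing one observation changes $\Xi$ by at most $(2+c)L$. The bounded differences inequality (McDiarmid, 1989) then gives

$$\mathrm{pr}(\Xi<-x)\le\exp[-2x^2/\{n(2+c)^2L^2\}].$$

Taking $x=2L\{n\log(1/\delta)\}^{1/2}$ proves the second assertion. □
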